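# Matching games: a short route to the least core and the nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the vertices of a graph, and a coalition is worth the maximum weight of a matching on its members. Kern and Paulusma showed that the nucleolus is computable in polynomial time for unit weights. Könemann, Pashkovich and Toth extended this to weighted graphs. We derive both results, for non-negative rational weights, from one elementary exchange lemma: given a coalition of minimum excess throughout the least core, only the coalitions differing from it in at most two players matter. For unit weights we also give a short direct proof of Kern and Paulusma's explicit description of the least core.

*Key words:* matching game, least core, nucleolus, alternating path.

## 1. Introduction

A *cooperative game* consists of a set $V$ of $n$ players and a function $v:2^V\to\mathbb R$ with $v(\emptyset)=0$. Write $v^*=v(V)$ and $x(S)=\sum_{i\in S}x_i$. A vector $x\in\mathbb R^V$ is an *allocation* if $x(V)=v^*$. The *excess* of a coalition $S\subseteq V$ at a vector $x$ is

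$$e(S,x)=x(S)-v(S).$$

The *core* consists of the allocations with no negative excess. It may be empty, but the program

$$(P_1)\qquad \max\ \epsilon\quad\text{s.t.}\quad x(V)=v^*,\quad e(S,x)\ge\epsilon\quad(\emptyset\ne S\subsetneq V)$$

always has an optimum $\epsilon_1$ when $n\ge2$. The polytope $X_1$ of optimal allocations is the *least core*.

The *nucleolus* (Schmeidler [1969]) is the allocation whose list of excesses, sorted from the smallest upwards, is lexicographically largest. Say that a set $X\subseteq\mathbb R^V$ *fixes* $S$ if $x(S)$ is constant on $X$. For $k\ge2$, as long as $X_{k-1}$ has more than one point, let $\epsilon_k$ and $X_k$ be the optimum value and the set of optimal allocations of

$$(P_k)\qquad \max\ \epsilon\quad\text{s.t.}\quad x\in X_{k-1},\quad e(S,x)\ge\epsilon\quad(S\text{ not fixed by }X_{k-1}).$$

It is standard that the dimension of $X_k$ drops at every step and that the last $X_k$ consists of the nucleolus (*cf.* Maschler, Peleg and Shapley [1979]). So there are at most $n$ programs. The obstacle is their exponential number of constraints.

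For matching games on bipartite graphs, Solymosi and Raghavan [1994] gave a polynomial algorithm. Kern and Paulusma [2000] treated arbitrary graphs with unit weights. They describe the least core through the Gallai–Edmonds decomposition, after a series of perturbation arguments. Könemann, Pashkovich and Toth [2020] settled the weighted case, using a laminar family of odd sets that defines a face of the matching polytope. Both papers deal with the non-empty core separately.

Aziz and Csáji [2026] report two further contributions: a combinatorial algorithm of Hardwick for unit weights, and a reduction by Ebert and Ellerbrock of the later programs to optimization outside a linear subspace, with applications to $b$-matching games. We have not consulted these two works and cannot exclude some overlap with them.

Sections 2–4 prove that the nucleolus of a matching game with non-negative rational weights is computable in polynomial time (Corollary 4.1). The only combinatorial fact in the proof is that two matchings together form paths and cycles. We need no structure theory of matchings and no distinction between empty and non-empty core. The algorithmic tools are weighted matching and linear programming, including the ellipsoid method. Section 5 reproves the explicit programs of Kern and Paulusma for unit weights (their Theorems 3.1 and 4.1).

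Several ingredients have precedents. Working relative to a coalition that is tight on the whole least core is the idea of Kern and Paulusma and of Könemann, Pashkovich and Toth, whose term *universal* we adopt. Lu, Xiao and Fang [2026] use it for flow games, with a search similar to Lemma 3.1. Switching along alternating paths goes back at least to Berge [1957], and exchange inequalities like Lemma 2.1 are familiar from valuated delta-matroids (Dress and Wenzel [1991]). Liu, Xiao, Chen and Fang [2026] use single base exchanges for the nucleolus of matroid packing games with non-empty core. Our point is that the exchange inequality alone reduces every $(P_k)$ of a matching game to polynomial size.

## 2. Matching games

Let $G=(V,E)$ be a simple graph with weights $w:E\to\mathbb Q_{\ge0}$, and let $E(S)$ be the set of edges with both ends in $S$. The *matching game* on $G$ is given by

$$v(S)=\max\{w(M)\mid M\subseteq E(S)\text{ is a matching}\}.$$

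For $n\le2$ the nucleolus divides $v^*$ equally, so **we assume $n\ge3$ throughout**.

Let $S$ be the pair of ends of an edge in an optimal matching, or a single vertex if $v^*=0$. At any allocation the excesses of $S$ and $V\setminus S$ add up to $0$. Hence every feasible solution of $(P_1)$ has $\epsilon\le0$. The constraints for $\emptyset$ and $V$ therefore hold automatically, and from now on $S$ ranges over all subsets of $V$ in $(P_1)$.

For $T\subseteq V$ put

$$\mathcal B(T)=\{S\subseteq V\mid |S\,\triangle\,T|\le2\}.$$

This family has $O(n^2)$ members.

**Lemma 2.1 (Exchange).** *For all $S,T\subseteq V$ there are $S_1,\dots,S_m\in\mathcal B(T)$ such that, for every $x\in\mathbb R^V$,*

$$x(S)-x(T)=\sum_{j=1}^m\big(x(S_j)-x(T)\big),\tag{2.1}$$

$$e(S,x)-e(T,x)\ge\sum_{j=1}^m\big(e(S_j,x)-e(T,x)\big).\tag{2.2}$$

*Proof:* Let $M\subseteq E(T)$ and $N\subseteq E(S)$ be matchings of weight $v(T)$ and $v(S)$. Let $K_1,\dots,K_m$ be the vertex sets of the components of $(V,M\cup N)$, and put

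$$S_j=(T\setminus K_j)\cup(S\cap K_j).$$

The $K_j$ partition $V$, which gives (2.1).

Each component is a cycle or a path, possibly a single vertex. A vertex of degree two is covered by both matchings, so it lies in $S\cap T$. Thus $S_j\triangle T=(S\triangle T)\cap K_j$ can contain only the ends of a path, and $S_j\in\mathcal B(T)$.

The edges of $M$ outside $K_j$ and the edges of $N$ inside $K_j$ form a matching in $E(S_j)$. So

$$v(S_j)-v(T)\ge w(N\cap E(K_j))-w(M\cap E(K_j)).$$

Summing gives $\sum_j(v(S_j)-v(T))\ge v(S)-v(T)$. Together with (2.1), this is (2.2). ⋄

## 3. The least core

Call $T\subseteq V$ *universal* if $e(T,x)=\epsilon_1$ for all $x\in X_1$. We allow $T=\emptyset$ and $T=V$.

To find such a coalition we use two classical results. First, a maximum weight matching can be found in polynomial time (Edmonds [1965]). Second, consider a pointed polyhedron in $\mathbb R^d$ defined by rational inequalities of encoding length at most $\varphi$, and suppose that for any rational point we can confirm membership or find a violated inequality in polynomial time. Then any rational linear function with a finite maximum on the polyhedron can be maximized, and an optimal vertex found, in time polynomial in $d$, $\varphi$ and the size of the function (Grötschel, Lovász and Schrijver [1988], Chapter 6).

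**Lemma 3.1.** *A universal coalition exists and can be found in polynomial time.*

*Proof:* Given a rational $x$, let $J=\{i\mid x_i<0\}$ and $x_i^+=\max\{x_i,0\}$. The cheapest coalition containing the vertex set $V(M)$ of a matching $M$ is $V(M)\cup J$. Hence

$$\min_S e(S,x)=x(J)-\max_M\sum_{ij\in M}(w_{ij}-x_i^+-x_j^+),$$

and one matching computation yields a coalition of minimum excess. So we can compute $\epsilon_1$ and optimize over $X_1$ in polynomial time.

Start with a vertex $y_1$ of $X_1$. Given $y_1,\dots,y_l$, let $T$ have minimum excess at their average. That excess is $\epsilon_1$, so $e(T,y_i)=\epsilon_1$ for every $i\le l$. Now maximize $e(T,\cdot)$ over $X_1$. If the maximum is $\epsilon_1$, then $T$ is universal. Otherwise an optimal vertex $y_{l+1}$ lies outside the affine hull of $y_1,\dots,y_l$, and we repeat. There are at most $n$ rounds. ⋄

**Theorem 3.1.** *If $T$ is universal, then $(P_1)$ has the same optimum value and the same optimal solutions as*

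$$(P_1^T)\qquad\max\ \epsilon\quad\text{s.t.}\quad x(V)=v^*,\quad e(T,x)=\epsilon,\quad e(S,x)\ge\epsilon\quad(S\in\mathcal B(T)).$$

*Proof:* At a feasible solution of $(P_1^T)$, all terms on the right of (2.2) are non-negative. So $e(S,x)\ge\epsilon$ for every $S$, and the solution is feasible for $(P_1)$. Conversely, every optimal solution of $(P_1)$ is feasible for $(P_1^T)$, because $T$ is universal. ⋄

## 4. The nucleolus

The same family of coalitions serves for all later programs.

**Theorem 4.1.** *Let $T$ be universal and $k\ge2$. Deleting from $(P_k)$ all constraints $e(S,x)\ge\epsilon$ with $S\notin\mathcal B(T)$ does not change its feasible region.*

*Proof:* Suppose $X_{k-1}$ does not fix $S$, and take $S_1,\dots,S_m$ from Lemma 2.1. Since $X_{k-1}\subseteq X_1$ fixes $T$, by (2.1) some $S_j$ is not fixed. Its constraint is therefore among those we keep. For $x\in X_1$ the coalition $T$ has minimum excess, so all terms on the right of (2.2) are non-negative. Dropping all but the $j$-th gives $e(S,x)\ge e(S_j,x)$. Thus the constraint for $S_j$ implies the one for $S$. ⋄

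**Corollary 4.1.** *The nucleolus of a matching game with non-negative rational weights, and in particular with unit weights, can be computed in polynomial time.*

*Proof:* Find a universal $T$ and compute $v(S)$ for all $S\in\mathcal B(T)$. By Theorems 3.1 and 4.1, each of the at most $n$ programs adds only $O(n^2)$ explicit constraints. To decide whether $X_k$ fixes a given $S\in\mathcal B(T)$, maximize and minimize $x(S)$ over $X_k$. Doing the same for the single players tells us whether $X_k$ is a point.

It remains to bound the size of the numbers $\epsilon_k$. We repeat the usual argument (*cf.* Kern and Paulusma [2000], Theorem 1.1). Consider the polyhedron of all $(x,t_1,\dots,t_k)$ with $x(V)=v^*$ and $e(S,x)\ge t_j$ whenever $j\le k$ and $e(S,x)\ge\epsilon$ is a constraint of $(P_j)$. Maximizing $t_1$, then $t_2$, and so on, leads to the bounded face $X_k\times\{(\epsilon_1,\dots,\epsilon_k)\}$. A vertex of this face solves a non-singular system in at most $2n$ unknowns, with coefficients $0,\pm1$ and coalition values on the right. By Cramer's rule it has polynomial size. ⋄

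## 5. When all weights are one

The proof of Corollary 4.1 is complete. For $w\equiv1$, Kern and Paulusma obtain more: their programs can be read off the graph, without the search in Lemma 3.1. We now derive these programs directly. The core may be empty or not.

Let $W$ be the set of vertices missed by at least one maximum matching. Let $A$ be the set of vertices outside $W$ with a neighbour in $W$, and let $C=V\setminus(W\cup A)$. Let $\mathcal D$ consist of the vertex sets of the components of $G[W]$. We use the Gallai–Edmonds theorem (Lovász and Plummer [1986], Section 3.2):

- These sets can be computed in polynomial time.
- Every $D\in\mathcal D$ is *factor-critical*: $D\setminus\{i\}$ has a perfect matching for each $i\in D$.
- Every maximum matching consists of a perfect matching of $C$, of $(|D|-1)/2$ edges inside each $D\in\mathcal D$, and of edges joining all vertices of $A$ to distinct components in $\mathcal D$.

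Let $Q$ be the set of all $x\in\mathbb R^V$, not necessarily allocations, that satisfy

$$x\ge0,\qquad x_i+x_j\ge1\quad(ij\in E\setminus E(W)),\qquad x\text{ has a constant value }x_D\le\tfrac12\text{ on each }D\in\mathcal D.$$

The following functions are non-negative on $Q$. We call them *slacks*:

$$x_i\quad(i\in V),\qquad x_i+x_j-1\quad(ij\in E\setminus E(W)),\qquad 1-x_i-x_j\quad(ij\in E(W)).$$

Let $\mathcal T$ be the family of coalitions obtained from $W$ by deleting one vertex from each $D\in\mathcal D$. Every $T\in\mathcal T$ has a perfect matching, so for $x\in Q$ its excess is

$$f(x):=\sum_{D\in\mathcal D}(|D|-1)\big(x_D-\tfrac12\big).$$

**Lemma 5.1.** *For every $S\subseteq V$, the function $e(S,\cdot)-f$ agrees on $Q$ with a sum of slacks, repetitions allowed. In particular, $e(S,x)\ge f(x)$ for $x\in Q$.*

*Proof:* Let $N$ be a maximum matching in $E(S)$, and put $n_D=(|D|-1)/2-|N\cap E(D)|\ge0$. For $x\in Q$,

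$$e(S,x)-f(x)=\sum_{i\in S\setminus V(N)}x_i+\sum_{ij\in N\setminus E(W)}(x_i+x_j-1)+\sum_{D\in\mathcal D}n_D(1-2x_D).$$

If $n_D>0$, then $D$ contains an edge, and $1-2x_D$ is the slack of that edge. ⋄

The optimality of $\epsilon_1$ enters through the following observation.

**Lemma 5.2.** *Let $u\in\mathbb R^V$ and $\sigma=u(V)-v^*$. If $e(S,u)\ge\epsilon_1+\max\{\sigma,0\}$ for all $S\subseteq V$, then $\sigma=0$.*

*Proof:* Subtract $\sigma/n$ from every coordinate of $u$. At the resulting allocation, $S$ has excess $e(S,u)-\sigma|S|/n$. If $\sigma\ne0$, this exceeds $\epsilon_1$ for all $\emptyset\ne S\subsetneq V$, which is impossible. ⋄

As a first application, **every $x\in X_1$ is non-negative**. Indeed, let $J=\{i\mid x_i<0\}$ and $u=x^+$. Then $\sigma=-x(J)\ge0$, and

$$e(S,u)-\sigma=x(S\cup J)-v(S)\ge e(S\cup J,x)\ge\epsilon_1$$

for all $S$. Hence $\sigma=0$ and $J=\emptyset$.

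**Proposition 5.1.** *Every $x\in X_1$ lies in $Q$ and satisfies $f(x)=\epsilon_1$.*

*Proof:* We construct a vector $u\in Q$ from $x$ and compare the two by Lemma 5.2. The vector $u$ is essentially a dual solution of an assignment problem, and it replaces the "flexible allocations" of Kern and Paulusma.

Choose a maximum matching $M$ whose set $R$ of missed vertices has $x(R)$ as large as possible. Since $e(V\setminus R,x)=-x(R)$, we have

$$-x(R)\ge\epsilon_1.\tag{5.1}$$

For $a\in A$, let $D(a)$ be the component into which $M$ matches $a$. Every component not of this form contains exactly one vertex of $R$. Draw an arc $D\to D(a)$ whenever $a$ has a neighbour in $D$. Say that $r\in R$ *reaches* $D$, and the vertices of $D$, if a directed path (possibly of length zero) leads from the component of $r$ to $D$.

*Claim: If $r$ reaches $i$, then $x_i\le x_r$. Moreover, every $i\in W$ is reached by some $r\in R$.*

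Take a path from the component of $r$ to that of $i$. For each of its arcs $D\to D(a)$, rematch $a$ to a neighbour in $D$. By factor-criticality we can rematch the insides of the components on the path so that exactly $(R\setminus\{r\})\cup\{i\}$ is missed. The choice of $M$ gives $x_i\le x_r$.

The unreached components are all of the form $D(a)$, and the corresponding vertices $a$ have no neighbour in a reached component. So every maximum matching matches these vertices to the unreached components, one to each, and covers those components completely. By the definition of $W$, there are no such components. This proves the claim.

Now define

$$u_i=\min\big(\{\tfrac12\}\cup\{x_r\mid r\text{ reaches }i\}\big)\quad(i\in W),\qquad u_a=1-u_{D(a)}\quad(a\in A),\qquad u_i=\tfrac12\quad(i\in C).$$

The vector $u$ is constant on each component, lies in $[0,\frac12]$ on $W$, and is at least $\frac12$ elsewhere. If $a\in A$ has a neighbour in $D$, the arc $D\to D(a)$ gives $u_{D(a)}\le u_D$, that is, $u_a+u_D\ge1$. Hence $u\in Q$. By the definition and the claim,

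$$u_r\le x_r\quad(r\in R),\qquad u_i\ge\min\{x_i,\tfrac12\}\quad(i\in W).\tag{5.2}$$

Take $T\in\mathcal T$ and let $T'=\{i\in T\mid u_i<\frac12\}$. Then $T'$ has a perfect matching, and $x\le u$ on $T'$ by (5.2). So

$$f(u)=e(T',u)\ge e(T',x)\ge\epsilon_1.\tag{5.3}$$

The matching $M$ has $(|D|-1)/2$ edges inside each $D$, and all its other edges $ij$ satisfy $u_i+u_j=1$. Therefore $\sigma:=u(V)-v^*=f(u)+u(R)$. By (5.1) and (5.2),

$$f(u)-\sigma=-u(R)\ge-x(R)\ge\epsilon_1.\tag{5.4}$$

By Lemma 5.1, (5.3) and (5.4), the vector $u$ satisfies the hypothesis of Lemma 5.2. So $\sigma=0$, and $u$ is an allocation with all excesses at least $f(u)$. It follows that $f(u)=\epsilon_1$ and that equality holds throughout (5.4).

Thus $x=u\le\frac12$ on $R$. The claim gives $x\le\frac12$ on $W$, and then (5.2) gives $x\le u$ on $W$. For every $T\in\mathcal T$ we obtain

$$\epsilon_1\le e(T,x)\le e(T,u)=\epsilon_1.$$

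Hence $e(T,x)=\epsilon_1$, and $x=u$ on $T$. Every vertex of a component with $|D|>1$ lies in some $T\in\mathcal T$, so $x$ is constant on each component.

Finally, an edge $ij\notin E(W)$ has at most one end in $W$, so it is disjoint from some $T\in\mathcal T$. Then

$$\epsilon_1\le e(T\cup\{i,j\},x)\le\epsilon_1+x_i+x_j-1.$$

So $x\in Q$, and $f(x)=e(T,x)=\epsilon_1$. ⋄

In particular, every $T\in\mathcal T$ is universal.

**Theorem 5.1** (Kern and Paulusma [2000], Theorem 3.1)**.** *For unit weights, $(P_1)$ has the same optimum value and the same optimal solutions as*

$$\max\ \epsilon\quad\text{s.t.}\quad x\in Q,\quad x(V)=v^*,\quad f(x)\ge\epsilon.$$

*Proof:* Feasible solutions of this program are feasible for $(P_1)$ by Lemma 5.1. Optimal solutions of $(P_1)$ are feasible for this program by Proposition 5.1. ⋄

**Remark 5.1.** The original theorem also says that the optimum is still $\epsilon_1$ if one optimizes over non-negative allocations and constrains only the vertex sets of maximum matchings and of matchings in $E(W)$. This relaxation has value at least $\epsilon_1$. Up to the conclusion $f(u)=\epsilon_1$, the proof of Proposition 5.1 uses only the constraints of $x$ for $V\setminus R$ and $T'$, which are of these two kinds. A solution with $\epsilon>\epsilon_1$ would make (5.3) strict and contradict that conclusion.

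**Theorem 5.2** (Kern and Paulusma [2000], Theorem 4.1)**.** *For unit weights and $k\ge2$, the program $(P_k)$ has the same feasible region as*

$$\max\ \epsilon\quad\text{s.t.}\quad x\in X_{k-1},\quad s(x)\ge\epsilon-\epsilon_1\quad(s\text{ a slack that is not constant on }X_{k-1}).$$

*Proof:* Recall that $X_{k-1}\subseteq X_1\subseteq Q$ and that $f=\epsilon_1$ on $X_1$. If $S$ is not fixed by $X_{k-1}$, then some slack $s$ in the sum of Lemma 5.1 is not constant on $X_{k-1}$, and $e(S,x)\ge\epsilon_1+s(x)$ there. So the new constraints imply the old ones.

For the converse we follow the original proof. To each slack $s$ assign a coalition $S$:

- for $s=x_i$, add $i$ to some $T\in\mathcal T$ not containing it;
- for an edge outside $E(W)$, add its ends to some $T\in\mathcal T$ disjoint from it;
- for an edge inside $D$, take $T\in\mathcal T$ with a perfect matching and delete the ends of one matching edge inside $D$.

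In each case $e(S,x)-\epsilon_1-s(x)$ is a non-positive constant on $X_1$. So if $s$ is not constant on $X_{k-1}$, then $S$ is not fixed, and $e(S,x)\ge\epsilon$ implies $s(x)\ge\epsilon-\epsilon_1$. ⋄

## References

[1] H. Aziz and G. Csáji [2026]: *Computing the nucleon of matching games.* arXiv:2610.29731. See its Section 2 for the works of Hardwick and of Ebert and Ellerbrock.

[2] C. Berge [1957]: *Two theorems in graph theory.* Proc. Nat. Acad. Sci. USA 43, 842–844.

[3] A. Dress and W. Wenzel [1991]: *A greedy-algorithm characterization of valuated Δ-matroids.* Applied Mathematics Letters 4, 55–58.

[4] J. Edmonds [1965]: *Maximum matching and a polyhedron with 0,1-vertices.* J. Res. Nat. Bur. Standards 69B, 125–130.

[5] M. Grötschel, L. Lovász and A. Schrijver [1988]: *Geometric Algorithms and Combinatorial Optimization.* Springer.

[6] W. Kern and D. Paulusma [2000]: *Matching games: the least core and the nucleolus.* Memorandum 1541, University of Twente. Journal version: Mathematics of Operations Research 28 (2003), 294–308. Theorem numbers refer to the memorandum.

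[7] J. Könemann, K. Pashkovich and J. Toth [2020]: *Computing the nucleolus of weighted cooperative matching games in polynomial time.* Mathematical Programming 183, 555–581. arXiv:1803.03249.

[8] P. Liu, H. Xiao, X. Chen and Q. Fang [2026]: *Matroid packing games: the core and the nucleolus.* arXiv:2609.37278.

[9] L. Lovász and M. D. Plummer [1986]: *Matching Theory.* North-Holland.

[10] T. Lu, H. Xiao and Q. Fang [2026]: *Flow games with public arcs: the least core and the nucleolus.* arXiv:2606.23288.

[11] M. Maschler, B. Peleg and L. S. Shapley [1979]: *Geometric properties of the kernel, nucleolus, and related solution concepts.* Mathematics of Operations Research 4, 303–338.

[12] D. Schmeidler [1969]: *The nucleolus of a characteristic function game.* SIAM J. Applied Mathematics 17, 1163–1170.

[13] T. Solymosi and T. E. S. Raghavan [1994]: *An algorithm for finding the nucleolus of assignment games.* Int. Journal of Game Theory 23, 119–143.
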